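# Frequency Bounds and Global Continuation of Eigenmanifolds in Convex Wells with Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenmanifolds are families of natural oscillations that serve as control targets for mechanical systems. Their existence theory is local, and away from the equilibrium a family may end because its period diverges. We study systems with two degrees of freedom in a compact well whose linearized stiffness, including the curvature of the inertia tensor, is at least $\omega^2>0$. Any two motions of equal energy are shown to satisfy $x_1(s)=x_2(t)$ for some times with $|s|+|t|\le\pi/\omega$. Hence every oscillation without self-intersections has frequency at least $\omega$. Both constants are optimal, and the frequency bound fails with three degrees of freedom. For analytic systems of this kind with non-resonant linear modes, each Eigenmanifold continues through all internal resonances with controlled period. It reaches the top of the well, joins the other Eigenmanifold, or closes on an even cover of a mode, and all three cases occur. For a non-resonant chain of two masses with odd analytic springs of positive stiffness, both Rosenberg manifolds reach every energy.

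## 1 Introduction

A robot that follows one of its own unforced oscillations needs torque only to compensate for losses. This motivates the use of Eigenmanifolds, the nonlinear continuations of linear modes, as targets for periodic tasks [2]. Such tasks involve large amplitudes, so it matters how far an Eigenmanifold extends and how slow its oscillations can become.

Wotte, Sachtler, Albu-Schäffer, Stramigioli and Della Santina [1] proved that non-resonant Lyapunov subcenter manifolds of mechanical systems consist of oscillations between two brake points. They also found a property specific to two degrees of freedom: the configuration curves along such a manifold never develop self-intersections. Their theory does not determine how far the manifold extends. Numerical continuation shows families that wind through sequences of internal resonances [3], and families whose period diverges at finite energy [4].

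This article asks whether the absence of self-intersections, a property of the *shape* of a mode, limits its *period*. In a sufficiently convex well it does, with the same constant as in linear vibration theory. The resulting bound controls the global continuation.

The contributions, all for two degrees of freedom and under the stiffness condition (2) below, are:

1. Theorem 1, an optimal bound on the time needed for two motions of equal energy to reach a common configuration.
2. Theorem 2, an optimal lower bound on the frequency of modes without self-intersections, and a quadratic lower bound on the number of self-intersections of slower modes.
3. Theorem 3, the three possible global forms of an Eigenmanifold of an analytic system with non-resonant linear modes.
4. Theorem 4, a symmetry condition and a coupling condition under which both families of such a system extend over the whole energy range.

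Sec. 2 fixes the setting. Sec. 3 proves the time bounds, and Sec. 4 applies them to Eigenmanifolds. Sec. 5 gives examples and Sec. 6 concludes. The remaining proofs are in Appendix A.

### 1.1 Related literature

The global Lyapunov center theorem of Alexander and Yorke [6] leaves unbounded period as one alternative, and this alternative occurs in reversible Hamiltonian systems [7]. Zevin [8] continues Lyapunov families across a given region under Hessian bounds that keep resonances away. Here resonances away from the equilibrium are allowed.

Classical period estimates bound all periods from below [9], or concern the shortest orbit on a convex energy level [10]. The closest result for long orbits that we know of is due to Hryniewicz and Salomão [11], who prove that flows on strictly convex energy levels in $\mathbb R^4$ are right-handed. Together with [12], this makes the self-linking number grow quadratically with the period along sequences of orbits converging to an ergodic measure. That theory covers Hamiltonians that are not mechanical, but its conclusion is asymptotic. The bounds below are explicit, hold for each single orbit, and allow a curved configuration space. In dimension at least three, Rademacher [13] shows that periodic orbits of a given energy generically meet neither themselves nor each other.

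Several ideas are borrowed. Theorem 2 is a mechanical counterpart of Toponogov's bound on the length of simple closed geodesics [14]. The proof of Theorem 1 combines Frankel's second variation argument [15] with a two-point comparison in the manner of Huisken [16]. Following a branch by means of a nodal property goes back to Rabinowitz [17], and self-intersections play this role for closed geodesics in [19]. We also use the virtual period argument of Chow, Mallet-Paret and Yorke [18], and Dancer's continuation of analytic arcs as presented in [20].

## 2 Preliminaries and problem statement

### 2.1 Conservative mechanical systems

The configuration space $\mathcal Q$ is a surface. The inertia tensor $M$ is a smooth Riemannian metric with Gauss curvature $K$, and $K_-=\max(-K,0)$. The smooth potential $V$ has a local minimum $\bar x$ with $V(\bar x)=0$. A *motion* is a solution of
$$\nabla_t\dot x=-\operatorname{grad}V(x). \tag{1}$$
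Its energy $E=\frac12|\dot x|^2+V(x)$ is constant.

Let $W_E$ be the component of $\{V\le E\}$ containing $\bar x$. Motions of energy $E$ are always taken in $W_E$. Write $\lambda_-\le\lambda_+$ for the eigenvalues of $M^{-1}\operatorname{Hess}V$, where the Hessian is that of the Levi-Civita connection.

**Definition 1 (Stiff energy).** An energy $E>0$ is *stiff* if $W_E$ is compact and
$$\omega(E)^2:=\min_{W_E}\big(\lambda_--2(E-V)K_-\big)>0. \tag{2}$$
We also set $\hat\omega(E)^2:=\max_{W_E}\lambda_+$.

The number $\omega(E)^2$ is the least eigenvalue, over the energy level, of the stiffness operator in the linearization of (1). If $K\ge0$, in particular for constant inertia, (2) just says that $\operatorname{Hess}V>0$ on $W_E$. Positive energies below a stiff one are stiff. At a nondegenerate minimum all small energies are stiff, whatever the inertia.

**Lemma 1 (Chords).** *If $E$ is stiff, then $W_E$ has a compact neighborhood $W'$ whose intrinsic distance $d$ is continuous, and such that any $x,y\in W_E$ are joined by a geodesic in $W_E$ of length $d(x,y)$. The only critical point of $V$ in $W_E$ is $\bar x$.*

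*Proof.* See Appendix A.1. ∎

### 2.2 Eigenmodes and generators

Let $\gamma_x$ be the motion released at rest from $x$. It is even in $t$. If $\dot\gamma_x(L)=0$, it is also even about $L$, hence $2L$-periodic. For $x\ne\bar x$ we then call it a *brake orbit*. Its brake times are the multiples of a first one $\ell>0$. Its least period is $2\ell$ and its *frequency* is $\Omega=\pi/\ell$.

A *geometric eigenmode* [1] is a periodic motion whose configuration curve is an embedded interval. Equivalently, it is a brake orbit that is injective on $[0,\ell]$.

Set
$$\mathcal S=\{(x,L): L>0,\ \dot\gamma_x(L)=0\}.$$
A point of $\mathcal S$ with $x\neq\bar x$ has *covering number* $L/\ell\in\mathbb N$. It is *primitive* if this number is $1$, and *simple* if $\gamma_x$ is injective on $[0,L]$. Simple points are primitive.

Let $\Omega_1\le\Omega_2$ be the linear frequencies at a nondegenerate minimum $\bar x$. If the system is analytic and $\Omega_2/\Omega_1\notin\mathbb Z$, each linear mode continues to a local *Eigenmanifold* of geometric eigenmodes [1]. Its brake points form a curve through $\bar x$, the *generator*. Paired with their half-periods, they form a curve $\mathcal L_i\subset\mathcal S$ through $(\bar x,\pi/\Omega_i)$. An Eigenmanifold whose modes all pass through $\bar x$ is a *Rosenberg manifold*.

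### 2.3 Problem statement

We address three questions:

1. How slow can a geometric eigenmode be?
2. How far does a generator extend, and how can it end?
3. Which conditions on $M$ and $V$ make both Eigenmanifolds reach every energy?

## 3 Intersections of motions at stiff energies

### 3.1 Motions of equal energy

The first theorem concerns arbitrary motions, periodic or not.

**Theorem 1 (Meeting time).** *Let $\dim\mathcal Q=2$, and let $x_1,x_2$ be motions of the same stiff energy $E$. Then there are $s,t\in\mathbb R$ with*
$$x_1(s)=x_2(t),\qquad |s|+|t|\le\frac{\pi}{\omega(E)}.$$

*Proof.* Write $\omega=\omega(E)$ and suppose the claim is false. By compactness there is $\nu\in(0,\omega)$ such that $d(x_1(s),x_2(t))>0$ on the diamond $|s|+|t|\le\pi/\nu$. The function $\cos\nu s+\cos\nu t$ is positive inside this diamond and zero on its boundary. Hence
$$\frac{d(x_1(s),x_2(t))}{\cos\nu s+\cos\nu t}$$
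attains a minimum $A>0$ at an interior point, which we denote by $(s,t)$. Put $h=A(\cos\nu s+\cos\nu t)$, regarded as a function of both times. Then $d\ge h$ nearby, and $d=h=:\rho>0$ at the minimum.

Let $c:[0,\rho]\to W_E$ be a unit-speed geodesic from $x_1(s)$ to $x_2(t)$, as in Lemma 1. Let $e=c'$, let $n$ be a parallel unit normal, and set $v(r)=V(c(r))$ and $\theta=r/\rho$. Since $\dim\mathcal Q=2$, we can write
$$\dot x_1(s)=\alpha_1e+\beta_1n,\qquad \dot x_2(t)=\alpha_2e+\beta_2n .$$
Equality of the energies gives
$$v(\rho)-v(0)=\tfrac12(\alpha_1^2-\alpha_2^2)+\tfrac12(\beta_1^2-\beta_2^2). \tag{3}$$

For $a,b\in\mathbb R$, vary $c$ through curves from $x_1(s+a\varepsilon)$ to $x_2(t+b\varepsilon)$, with variation field
$$(1-\theta)a(\alpha_1e+\beta_1n)+\theta b(\alpha_2e+\beta_2n).$$
Its normal component is $j=(1-\theta)a\beta_1+\theta b\beta_2$. For small $\varepsilon$ the curves lie in $W'$, so their lengths satisfy
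$$l(\varepsilon)\ge g(\varepsilon):=h(s+a\varepsilon,t+b\varepsilon),\qquad l(0)=g(0).$$

*First variation.* The identity $l'(0)=g'(0)$ holds for all $a,b$. It gives $\alpha_1=A\nu\sin\nu s$ and $\alpha_2=-A\nu\sin\nu t$. Thus $\alpha_1^2-\alpha_2^2=A\nu^2\rho(\cos\nu t-\cos\nu s)$, and
$$
\begin{aligned}
g''(0)&=-A\nu^2(a^2\cos\nu s+b^2\cos\nu t)\\
&=-\frac{\nu^2\rho}{2}(a^2+b^2)+\frac{(a^2-b^2)(\alpha_1^2-\alpha_2^2)}{2\rho}.
\end{aligned}\tag{4}
$$

*Second variation.* The second variation formula for length and (1) give
$$l''(0)=\frac{(a\beta_1-b\beta_2)^2}{\rho}-\int_0^\rho Kj^2\,dr+a^2v'(0)-b^2v'(\rho).$$
With $\mu=(1-\theta)a^2+\theta b^2$, integration by parts yields
$$a^2v'(0)-b^2v'(\rho)=(a^2-b^2)\frac{v(\rho)-v(0)}{\rho}-\int_0^\rho\mu v''\,dr.$$
By the Cauchy–Schwarz inequality and the convexity of $v$,
$$j^2\le\mu\big((1-\theta)\beta_1^2+\theta\beta_2^2\big)\le2\mu\big(E-(1-\theta)v(0)-\theta v(\rho)\big)\le2\mu(E-v).$$
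So (2) implies $\mu v''+Kj^2\ge\omega^2\mu$. Therefore
$$l''(0)\le\frac{(a\beta_1-b\beta_2)^2}{\rho}+(a^2-b^2)\frac{v(\rho)-v(0)}{\rho}-\frac{\omega^2\rho}{2}(a^2+b^2). \tag{5}$$

*Comparison.* Insert (3)–(5) into $l''(0)\ge g''(0)$. The tangential velocities cancel, leaving
$$\tfrac12(\omega^2-\nu^2)\rho^2(a^2+b^2)\le(a\beta_1-b\beta_2)^2+\tfrac12(a^2-b^2)(\beta_1^2-\beta_2^2).$$
Take $(a,b)=(\beta_2,\beta_1)$, or $(a,b)=(1,0)$ if $\beta_1=\beta_2=0$. The left side is positive, while the right side equals $-\frac12(\beta_1^2-\beta_2^2)^2$. This is a contradiction. ∎

**Remark 1.** One use of Rosenberg manifolds is impulsive switching between modes at $\bar x$ [1]. At a stiff energy, Theorem 1 supplies a switching point without any spatial symmetry. The two speeds agree there, so the impulse only has to turn the velocity.

### 3.2 Frequencies of geometric eigenmodes

We now compare a motion with its own time translates.

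**Theorem 2 (Frequency bound).** *Let $\dim\mathcal Q=2$, and let $x$ be a periodic motion of stiff energy $E$ and least period $2\pi/\Omega$.*

1. *Eigenmodes: if $x$ is a geometric eigenmode, then*
$$\omega(E)\le\Omega\le\hat\omega(E).$$
*The upper bound holds for every brake orbit.*
2. *Self-intersections: if $x$ is a brake orbit with $\dot x(0)=0$, and $\Omega<\omega(E)/m$ for an integer $m\geq1$, then at least $m^2/4$ pairs $0\le s<t\le\pi/\Omega$ satisfy $x(s)=x(t)$.*
3. *Loops: if $x$ traverses a simple closed curve once per period, then $\Omega\ge\omega(E)$.*

*Proof.* Apply Theorem 1 to two time translates of $x$. In the coordinates $(t+s,t-s)$, it says that every closed axis-parallel square of side $2\pi/\omega(E)$ contains a solution of $x(s)=x(t)$.

For a loop, the strip $0<t-s<2\pi/\Omega$ contains no solution. This proves part 3.

For part 2, let $\ell=\pi/\Omega$. The open square $0<t\pm s<2\ell$ contains $m^2$ disjoint closed squares of side $2\pi/\omega(E)$, hence at least $m^2$ solutions. The map
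$$(s,t)\mapsto\big(|s|,\ \min(t,2\ell-t)\big)$$
is at most four-to-one on this square. Since $x$ is even about $0$ and $\ell$, it sends solutions to pairs of the required kind.

The case $m=1$ gives the lower bound in part 1. The upper bound is the classical Wirtinger estimate (cf. [9]). The field $\xi=\dot x$ vanishes at $0$ and $\ell$ and solves $\nabla_t^2\xi=-M^{-1}\operatorname{Hess}V\,\xi$. Hence
$$\frac{\pi^2}{\ell^2}\int_0^\ell|\xi|^2\le\int_0^\ell|\nabla_t\xi|^2=\int_0^\ell\operatorname{Hess}V(\xi,\xi)\le\hat\omega(E)^2\int_0^\ell|\xi|^2. \qquad ∎$$

For constant inertia and $\operatorname{Hess}V\ge\omega^2M$ on $\mathbb R^2$, no geometric eigenmode of any amplitude has period greater than $2\pi/\omega$. No upper bound on the stiffness is needed.

## 4 Global properties of Eigenmanifolds

The following assumption is used throughout this section.

**Assumption 1.** The surface $\mathcal Q$, the inertia $M$ and the potential $V$ are analytic. All energies in $(0,E_*)$ are stiff, where $0<E_*\le\infty$, and $\Omega_2/\Omega_1\notin\mathbb Z$.

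We work in the open well $W=\bigcup_{E<E_*}W_E$. Non-resonance is required only at the equilibrium.

### 4.1 Continuation of the generator

At an internal resonance, embedded modes can collapse onto a multiple cover of another mode. The family need not be a smooth manifold there, and the embedding argument of [1] does not cover such points. The next theorem continues the generator through them.

**Theorem 3 (Global generators).** *Under Assumption 1, each $\mathcal L_i$ extends to a locally injective analytic curve $\sigma\mapsto(x_\sigma,L_\sigma)\in\mathcal S$, $\sigma\in\mathbb R$, with the following properties.*

1. *Embedding: whenever $x_\sigma\ne\bar x$, the motion $\gamma_{x_\sigma}$ is a geometric eigenmode.*
2. *Period: outside a discrete set of $\sigma$, its least period is $2L_\sigma$, and*
$$\omega(V(x_\sigma))\le\pi/L_\sigma\le\hat\omega(V(x_\sigma)).$$
3. *Extent: one of the following holds.*
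   - *(a) $V(x_\sigma)\to E_*$ as $\sigma\to\pm\infty$. In particular, the family has a mode of every energy in $(0,E_*)$.*
   - *(b) The curve is closed and contains both $\mathcal L_1$ and $\mathcal L_2$.*
   - *(c) The curve is closed and contains a point of even covering number.*

*Proof.* See Appendices A.2 and A.3. ∎

We call this curve the *global generator*. The energy need not be monotone along either half of it. Sec. 5 shows that all three cases occur.

### 4.2 Rosenberg manifolds at all energies

Each way of closing up is excluded by a condition that can be checked at the design stage. The first is the spatial symmetry of [1].

- **(S)** There is an involution $\varphi$ of $\mathcal Q$ that preserves $M$ and $V$, with $\varphi(\bar x)=\bar x$ and $\varphi_*(\bar x)=-\mathrm{id}$.
- **(C)** $\mathcal Q=\mathbb R^2$, the inertia is constant and diagonal, and $\partial^2V/\partial q_1\partial q_2$ has no zero in $W$.

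**Theorem 4 (Global Rosenberg manifolds).** *Let Assumption 1 hold.*

1. *Symmetry: under (S), all modes on both global generators pass through $\bar x$, and case (c) does not occur.*
2. *Coupling: under (C), the global generator of the fast mode $\Omega_2$ satisfies (a), and case (b) does not occur.*

*Under (S) and (C) together, both Rosenberg manifolds therefore reach every energy in $(0,E_*)$.*

*Proof.* See Appendix A.4. ∎

This applies to the two-mass chains of the type studied by Rosenberg [5].

**Corollary 1 (Two masses).** *Consider two positive masses with potential*
$$V=U_1(q_1)+U_c(q_1-q_2)+U_2(q_2),$$
*where each $U$ is analytic and even on $\mathbb R$, with $U(0)=0$ and $U''>0$. If $\Omega_2/\Omega_1\notin\mathbb Z$, both Rosenberg manifolds continue, in the sense of Theorem 3, to every positive energy.*

*Proof.* The Hessian of $V$ is positive definite and its sublevel sets are compact, so we may take $E_*=\infty$. Condition (S) holds with $\varphi(q)=-q$. Condition (C) holds because the mixed derivative is $-U_c''$. ∎

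## 5 Examples

The inertia is the identity unless stated otherwise.

### 5.1 Sharpness and dimension

Let $V=\frac12\omega^2q_1^2+U(q_2)$, with $U(0)=U'(0)=0$ and $U''\ge\omega^2$. The motions $\pm(a\cos\omega t,0)$ first share a configuration at $|s|+|t|=\pi/\omega$. Each is a geometric eigenmode of frequency $\omega$. So the constants in Theorem 1 and in the lower bound of Theorem 2 are optimal.

The brake orbit $(\cos mt,\cos(m+1)t)$ of a linear system has $\omega/\Omega=m$ and $m(m-1)/2$ double points. The quadratic order in Theorem 2 is therefore optimal as well.

With three degrees of freedom, take $m$ odd and consider the linear motion
$$\big(\cos mt,\ \cos(m+1)t,\ \cos(m+2)t\big).$$
If it takes the same value at $s$ and $t$, then each of the three frequencies $k$ satisfies $k(t\pm s)\in2\pi\mathbb Z$ for some sign. Two of them share a sign. They are coprime, so $t\pm s\in2\pi\mathbb Z$. The motion is thus injective on $[0,\pi]$. It is a geometric eigenmode with $\Omega/\omega=1/m$, so the frequency bound fails for every positive constant.

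### 5.2 Coupled masses

The benchmark system of [3] is
$$\ddot q_1+2q_1-q_2+\tfrac12q_1^3=0,\qquad \ddot q_2+2q_2-q_1=0.$$
Numerically, its slow family passes through a sequence of internal resonances. Here $\Omega_1=1$, $\Omega_2=\sqrt3$ and $\operatorname{Hess}V\ge I$. By Corollary 1 and Theorem 3, both families continue to all energies. Their modes never self-intersect, and their periods never exceed $2\pi$.

The symmetric coupled masses of [1] have $M=0.4I$ and
$$V=5q_2^2+7.848(1-\cos q_1)+3.924\big(1-\cos(q_1+q_2)\big).$$
On $W_E$ the Hessian differs from its value at $0$ by at most $2E$ in norm. Hence $\lambda_-\ge21.9-5E$. Assumption 1, (S) and (C) all hold with $E_*=3.9$, so both Rosenberg manifolds reach every energy below this value.

### 5.3 Closed Eigenmanifolds

In both examples $\varepsilon>0$ is small, and Assumption 1 holds with $E_*=5$.

**Case (b).** Let $V=\frac12|q|^2+\varepsilon U$, with
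$$U=3q_1q_2-12q_1^3q_2-4q_1q_2^3.$$
For $x=r(\cos\theta,\sin\theta)$, the function $\dot\gamma_x(L)/r$ is analytic, also at $r=0$. Moreover,
$$\dot\gamma_x(L)=-x\sin L-\varepsilon\int_0^L\cos(L-t)\,\nabla U(\gamma_x(t))\,dt.$$
The radial component of $\dot\gamma_x(L)/r=0$ determines $L=\pi+O(\varepsilon)$. The angular component, divided by $3\pi\varepsilon/2$, then reads
$$\cos2\theta-r^2(2\cos2\theta+\cos4\theta)+O(\varepsilon)=0.$$
At $\varepsilon=0$, its solutions with $\pi/4\le\theta\le3\pi/4$ form a regular closed curve in $|r|\le1$, which crosses $r=0$ transversally at the two linear modes. This curve persists for small $\varepsilon$. The two Rosenberg manifolds thus form one closed family, so (S) alone does not imply (a).

**Case (c).** Let
$$V=\tfrac12(q_1^2+4q_2^2)+\varepsilon(6q_1^2+12q_1^2q_2+32q_2^4),\qquad x=(a,b).$$
The first component of $\dot\gamma_x(L)$ is divisible by $a$. After division, it determines $L=\pi-6\pi\varepsilon(1+b)+O(\varepsilon^2)$. The second component, divided by $3\pi\varepsilon$, becomes
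$$8b(1-b)(1+2b)-a^2+O(\varepsilon)=0.$$
At $\varepsilon=0$ there is a regular oval over $0\le b\le1$, and it persists. Near the origin it is $\mathcal L_1$. It meets $a=0$ again near $b=1$, where the motion lies on the $q_2$-axis and has covering number $2$.

## 6 Conclusion

With two degrees of freedom and at stiff energies, the shape of a mode limits its period. A mode without self-intersections is at least as fast as the softest linearized stiffness on its energy level. For analytic systems with non-resonant linear modes, the absence of self-intersections survives every internal resonance. An Eigenmanifold can then fail to cross the well only by closing up, which symmetry and coupling together prevent.

The results do not cover wells that contain an unstable equilibrium, where periods can diverge [4]. The optimal constant in the count of self-intersections remains open.

## Appendix A: Proofs

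### A.1 Chords

For $E'$ slightly larger than $E$, the set $W'=W_{E'}$ is a compact connected neighborhood of $W_E$, and $\operatorname{Hess}V>0$ near $W'$. Since $V$ is convex along geodesics there, $W'$ contains the short geodesic between any two sufficiently close points of $W'$.

It follows that $d$ is finite and agrees locally with the Riemannian distance. Shortest curves in $W'$ exist by compactness and are geodesics. By convexity of $V$, such a geodesic with ends in $W_E$ stays in $W_E$.

Finally, $V$ is strictly convex along the geodesic from $\bar x$ to any other point of $W_E$. This excludes further critical points. ∎

### A.2 The embedding property at multiple covers

Assumption 1 holds from here on.

**Lemma 2 (Passage through covers).** *Let $(x_0,L_0)\in\mathcal S$, with $x_0\ne\bar x$, be a limit of simple points. Then $\gamma=\gamma_{x_0}$ is a geometric eigenmode, and every primitive point sufficiently close to $(x_0,L_0)$ is simple.*

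*Proof.* We use two elementary facts about curves on a surface. Let $c$ be even and $2L$-periodic, with $\dot c\ne0$ on $(0,L)$ and $\ddot c\ne0$ at $0$ and $L$. Let $c_n$ be even and $2L_n$-periodic, with $L_n\to L$ and $c_n\to c$ in $C^2_{\rm loc}$.

- **(F1)** If $c$ is injective on $[0,L]$, then $c_n$ is injective on $[0,L_n]$ for large $n$.
- **(F2)** A transverse double point of $c$ with both times in $(0,L)$ persists in $c_n$.

Fact (F2) is the stability of transverse intersections. For (F1), the two times of a sequence of double points would have a common limit, after passing to a subsequence. Near that limit, one coordinate of $c_n|_{[0,L_n]}$ is strictly monotone. At an endpoint this follows from $\dot c_n=0$ and $\ddot c\ne0$.

*Step 1: the underlying orbit.* Write $L_0=k\ell$, where $k$ is the covering number. Suppose $\gamma(s)=\gamma(t)$ with $0\le s<t\le\ell$. The two speeds are equal.

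If $\dot\gamma(t)=\dot\gamma(s)$, then $t-s<2\ell$ is a period. If $\dot\gamma(t)=-\dot\gamma(s)$, then $(s+t)/2\in(0,\ell)$ is a brake time. Both are impossible, so the double point is interior and transverse. It would then persist in the approximating simple points.

Hence $\gamma$ is injective on $[0,\ell]$. If $k=1$, (F1) finishes the proof. Assume now that $k\ge2$.

*Step 2: multipliers.* Near the state $(x_0,0)$ take the section $\{dV(\dot x)=0\}$. It is transverse to the flow and invariant under velocity reversal. Let $P_E$ be its return map at energy $E$, and let $B$ be the linearized return map of $\gamma$. This is a $2\times2$ matrix with $\det B=1$.

The approximating simple points give points $z$ of least period $k$ for the corresponding maps $P_E$, and these converge to the fixed point. Let $r$ be a prime factor of $k$, put $m=k/r$, and in a chart set
$$w_j=P_E^{m(j+1)}z-P_E^{mj}z .$$
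Then $w_0\ne0$, $\sum_{j<r}w_j=0$ and $w_{j+1}=(B^m+o(1))w_j$. Dividing by $|w_0|$ and passing to the limit shows that $\sum_{j<r}B^{mj}$ is singular.

So the eigenvalues $\lambda^{\pm1}$ of $B$ satisfy $\lambda^k=1$ and $\lambda^{k/r}\ne1$. As this holds for every $r$, they are primitive $k$-th roots of unity.

*Step 3: coordinates.* Since $1$ is not an eigenvalue, the fixed point continues uniquely and analytically in $E$. By uniqueness it is fixed by velocity reversal. It therefore gives brake orbits $\gamma^E$, with half-periods $\ell_E$.

An even periodic analytic function is an analytic function of the cosine, so
$$\gamma^E(t)=\Gamma_E\big(\cos(\pi t/\ell_E)\big).$$
By Step 1 and the nonzero acceleration at the brake points, $\Gamma_E$ embeds a neighborhood of $[-1,1]$. Choose tubular coordinates $(X,Y)$, depending smoothly on $E$, in which $\Gamma_E(X)=(X,0)$.

Along $\gamma^E$, the energy has nonzero differential on the surface $\{Y=\dot Y=0\}$. This is clear where $\dot X\ne0$. At the brake points it holds because $\operatorname{grad}V$ is nonzero and tangent to $\Gamma_E$. Thus $\gamma^E$ is locally the regular zero set of $(Y,\dot Y)$ in its energy level. Since $\ddot Y$ vanishes on $\gamma^E$, Hadamard's lemma gives
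$$\ddot Y=f_0Y+f_1\dot Y, \tag{6}$$
with smooth functions $f_0,f_1$ of the state near $\gamma$.

Evaluating $f_0$ and $f_1$ along $\gamma$ gives the transverse linearized equation. Its monodromy is conjugate to $B$. Its solution space is invariant under reflection about any multiple of $\ell$. By Step 2,
$$\text{no nonzero solution has period }2j\ell\text{ with }0<j<k. \tag{7}$$

*Step 4: the rescaled limit.* Take any sequence of primitive points converging to $(x_0,L_0)$, and write its motions as $(X_n,Y_n)$. We have $\dot Y_n(0)=0$. Also $Y_n(0)\ne0$, since otherwise the point would be a $k$-fold cover of some $\gamma^E$. By (6),
$$c_n:=\big(X_n,\ Y_n/Y_n(0)\big)\ \longrightarrow\ c:=\big(\cos(\pi t/\ell),\ \eta\big)\quad\text{in }C^2_{\rm loc}.$$
Here $\eta$ solves the linearized equation with $\eta(0)=1$ and $\dot\eta(0)=0$. The limit $c$ is even and $2k\ell$-periodic, and it does not depend on the sequence.

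If $\dot\eta(j\ell)=0$ with $0<j<k$, then $\eta$ is even about both $0$ and $j\ell$, contradicting (7). So $\dot c\ne0$ on $(0,k\ell)$. Clearly $\ddot c\neq0$ at both ends.

*Step 5: double points of the limit.* Let $c(s)=c(t)$ with $0\le s<t\le k\ell$. The first coordinate gives $t-s'=2j\ell$, for some $s'\in\{s,-s\}$ and $0<j<k$. The function
$$\zeta(u)=\eta(u+j\ell)-\eta(u-j\ell)$$
is an odd solution of the linearized equation, and it is nonzero by (7). It vanishes at $u_0=(t+s')/2\in(0,k\ell)$, so $\dot\zeta(u_0)\ne0$.

If $u_0$ were a multiple of $\ell$, then $\zeta$ would be odd about both $0$ and $u_0$, contradicting (7). Hence $s$ and $t$ are not multiples of $\ell$. The vectors $\dot c(t)$ and $\dot c(s')$ then have the same nonzero first component and different second components. So every double point of $c$ is interior and transverse.

Applying (F2) to the sequence of simple points shows that $c$ has no double point. By (F1), every primitive sequence converging to $(x_0,L_0)$ is eventually simple. ∎

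### A.3 Global generators

We prove Theorem 3 in four steps.

*Step 1: analytic arcs.* Locally, $\mathcal S\subset W\times(0,\infty)$ is the zero set of the analytic map $F(x,L)=\dot\gamma_x(L)\in\mathbb R^2$. Let $\mathcal S_{\rm reg}$ be the part where $dF$ has rank two.

We use the following standard fact, which underlies [20, Chs. 7 and 9]. Near each of its points, the closure of $\mathcal S_{\rm reg}$ is a finite union of injective analytic arcs passing through that point. Away from the point, these arcs are disjoint and lie in $\mathcal S_{\rm reg}$. Indeed, the irreducible components of the complexified germ that contain points of rank two are curves. The arcs are the real Puiseux parametrizations of those that have other real points.

Separating the arcs gives an analytic one-manifold without boundary, with a proper analytic map to $W\times(0,\infty)$.

The involution $\iota(x,L)=(\gamma_x(L),L)$ of $\mathcal S$ exchanges the two ends of a motion. It preserves $\mathcal S_{\rm reg}$. To see this, consider triples consisting of an initial state, a final state and a duration. Regularity means that the graph of the flow is transverse to the set where both states are at rest, and time reversal preserves both sets. Since $\iota$ is analytic, it maps arcs to arcs and lifts to the one-manifold.

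*Step 2: points over the equilibrium.* In modal coordinates at $\bar x$,
$$F_j(q,L)=-\Omega_j\sin(\Omega_jL)\,q_j+O(|q|^2),\qquad j=1,2.$$
Let $0<L_0\le\pi/\Omega_1$. By non-resonance, at most one of the two sines vanishes at $L_0$. If neither does, $\mathcal S$ is locally the line $\{q=0\}$.

If $L_0=m\pi/\Omega_i$, solve the other equation for the other coordinate and divide $F_i$ by $q_i$. The quotient has nonzero $L$-derivative. So $\mathcal S$ is locally the line together with one analytic arc, which is parametrized by $q_i$ and regular for $q_i\ne0$.

For $m=1$ this arc is $\mathcal L_i$. Its points with $q_i\ne0$ are simple, because the rescaled $i$-th coordinate is $C^2$-close to $\cos\Omega_it$. The involution $\iota$ reverses $\mathcal L_i$ and fixes its center. For $m>1$, uniqueness shows that the arc consists of $m$-fold covers.

Let $\mathcal G_i$ be the component of the one-manifold containing $\mathcal L_i$. It is a line or a circle. We parametrize it by $\sigma\in\mathbb R$, periodically in the second case.

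*Step 3: embedding and period.* The conditions $x=\bar x$ and $\dot\gamma_x(L/k)=0$, for $k\ge2$, are analytic. None holds identically on $\mathcal L_i$, so each defines a discrete subset of $\mathcal G_i$. The upper frequency bound in Theorem 2 bounds the covering number locally. Hence all points outside a discrete set are primitive.

Let $\mathcal A\subset\mathcal G_i$ be the closure of the set of simple points. It is nonempty, and we show that it is open. At a point of $\mathcal A$ with $x\ne\bar x$, this follows from Lemma 2.

At a point $(\bar x,L_0)$ of $\mathcal A$, Theorem 2 gives $L_0\le\pi/\Omega_1$, because $\omega(E)\to\Omega_1$ as $E\to0$. The arc through this point contains simple points. By Step 2 it is $\mathcal L_1$ or $\mathcal L_2$, so it lies in $\mathcal A$.

Thus $\mathcal A=\mathcal G_i$, and properties 1 and 2 follow from Lemma 2 and Theorem 2. Moreover, every point of $\mathcal G_i$ over $\bar x$ is the center of $\mathcal L_1$ or $\mathcal L_2$.

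*Step 4: extent.* Let $E<E'<E_*$. By property 2 and continuity, the points of $\mathcal G_i$ with $V\le E$ are mapped into the compact set
$$W_E\times[\pi/\hat\omega(E'),\ \pi/\omega(E')].$$
If $\mathcal G_i$ is a line, properness now gives (a).

If $\mathcal G_i$ is a circle, the orientation-reversing involution $\iota$ has exactly one fixed point besides the center of $\mathcal L_i$. If this point lies over $\bar x$, it is the center of the other local curve, which gives (b). Otherwise $\gamma_x(L)=x\ne\bar x$. The two brake points of a geometric eigenmode are distinct, so the covering number is even, which gives (c). ∎

### A.4 Global Rosenberg manifolds

*Symmetry.* The isometry $\varphi$ is analytic, and $\bar x$ is an isolated fixed point of it. For $(x,L)\in\mathcal L_i$ near the center, both $(\varphi(x),L)$ and $\iota(x,L)$ lie on the opposite half of $\mathcal L_i$ and have the same energy. The energy is strictly monotone on each half near the center, so the two points coincide.

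Hence $\gamma_x(L-t)=\varphi(\gamma_x(t))$. As in [1], this gives
$$\gamma_x(L)=\varphi(x),\qquad\gamma_x(L/2)=\bar x.$$
By analyticity, both identities hold on all of $\mathcal G_i$.

An even covering number would give $\varphi(x)=x\neq\bar x$. The whole motion $\gamma_x$ would then consist of fixed points of $\varphi$. This is impossible, because it passes through the isolated fixed point $\bar x$.

*Coupling.* We use a standard positivity argument. After rescaling and possibly reflecting the coordinates, $M=I$ and $V_{12}<0$. Along a motion, the vector $(v_1,v_2)=(\dot q_1,-\dot q_2)$ satisfies
$$\ddot v_1+V_{11}v_1=V_{12}v_2,\qquad\ddot v_2+V_{22}v_2=V_{12}v_1. \tag{8}$$
Call $(x,L)\in\mathcal S$, with $x\ne\bar x$, *monotone* if $v_1,v_2\ge0$ on $[0,L]$. This condition is closed. We show that it is also open.

Suppose $v_1$ vanishes at an interior time. Then $\dot v_1=0$ and $\ddot v_1\ge0$ there. So (8) forces $v_2=0$, and hence $\dot v_2=0$. The motion is then an equilibrium, a contradiction.

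Suppose $\dot v_1(0)=0$. Then $\dot v_2(0)>0$, and (8) gives
$$v_1(t)=\tfrac16V_{12}(x)\,\dot v_2(0)\,t^3+o(t^3),$$
which is negative for small $t>0$. This is again a contradiction.

The same arguments apply to $v_2$ and at the time $L$. So both components are positive on $(0,L)$ and have simple zeros at the ends, which is an open condition on $\mathcal S$.

Since $V_{12}(\bar x)<0$, the fast eigenvector has components of opposite signs and the slow eigenvector has components of equal signs. Near the centers, one half of $\mathcal L_2$ is therefore monotone, and no point of $\mathcal L_1$ is.

Suppose $\mathcal G_2$ is a circle. Follow it from the center of $\mathcal L_2$, along the monotone half, to the second fixed point of $\iota$. No point in between lies over $\bar x$, since such a point would be fixed by $\iota$. So all points in between are monotone.

The endpoint cannot then be the center of $\mathcal L_1$. It must have $x\ne\bar x$, so it is monotone by closedness. This contradicts $\gamma_x(L)=x$.

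Hence $\mathcal G_2$ is a line and satisfies (a). Case (b) would make $\mathcal G_1=\mathcal G_2$ a circle, so it does not occur. ∎
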